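\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{lemman}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seq}{\subseteq}
\newcommand{\spn}[2]{\langle #1,#2\rangle}
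\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\evc}{eVCdim}
\DeclareMathOperator{\ld}{Ldim}
\DeclareMathOperator{\emb}{eMB}

\title[RER Covers and the Limits of Enumeration]{Recursively Enumerably
Representable Covers and the Limits of Enumeration in Computable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when a computably learnable hypothesis class can be replaced by a recursively enumerably representable (RER) one. Kattermann and Krapp showed for several notions of computable PAC learning that every learnable class has a learnable RER \emph{cover}, that is, an RER class realizing all of its samples. We determine how far this principle extends. Our main result is a class with a total computable online learner making at most three mistakes, and with a computable differentially private PAC learner, all of whose RER covers have infinite Littlestone dimension. None of these covers is therefore online or privately learnable, even by uncomputable learners. In fact, the halting problem is needed to list any cover of finite Littlestone dimension. The number three is optimal: the mistake bounds $0,1,2$ guarantee RER covers of Littlestone dimension at most $0,1,3$, respectively, and these values cannot be lowered. We also show that the known bound $d+1$ on the VC-dimension of an RER cover of a class of effective VC-dimension $d$ is sharp exactly when $d\geq 2$.
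\end{abstract}
\maketitle

\section{Introduction}
\emph{Computable probably approximately correct} (CPAC) learning, introduced in \cite{agar}, asks which classification problems can be solved from random examples by an algorithm rather than by an arbitrary function. Finite VC-dimension is not enough for this \cite{sterk}. In the agnostic setting its place is taken by the \emph{effective} VC-dimension of \cite{rose}. The same question has been raised for \emph{online} learning \cite{online,rose2,kalo}, where a learner predicts labels one at a time and has to make a bounded number of mistakes. Without computability requirements, online learnability is characterized by finite \emph{Littlestone dimension} \cite{little}, and so is PAC learnability under differential privacy \cite{almm,blm}.

Positive results on computable learning often assume that the class is \emph{recursively enumerably representable} (RER), meaning that an algorithm lists programs for its members. One can then search for a hypothesis that fits the data. Such a search suffices for realizable PAC learning if the VC-dimension is finite \cite{agar}. By \cite{assos,koz}, it also suffices for online learning if the Littlestone dimension is finite. In both cases the learner works equally well for every class $\cH$ whose samples are all realized by the given RER class $\cG$. We then call $\cG$ a \emph{cover} of $\cH$.

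Kattermann and Krapp \cite{kk} proved converses to this observation. For several notions of CPAC learning, a class is learnable only if it has a learnable RER cover, and they concluded that little is lost by assuming the RER property. For proper learners the cover is the image of the learner \cite[Theorem~14]{kk}. For improper agnostic learners it comes from a construction in \cite{rose}, which turns effective VC-dimension $d$ into an RER cover of VC-dimension at most $d+1$, see \cite[Corollary~17 and Remark~28]{kk}.

In this paper we locate the limits of this principle. We show that the step from $d$ to $d+1$ cannot be avoided, and that for online learning and private CPAC learning there is no such result at all. A class can be learnable by a total algorithm with three mistakes while each of its RER covers has infinite Littlestone dimension. With two mistakes this cannot happen. Table~\ref{table main} lists the exact worst-case dimensions.

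The closest earlier results on the online side are the following. There are classes of finite Littlestone dimension, and even of finite effective Littlestone dimension, without a computable learner of bounded mistakes \cite{online,rose2}. These have no RER cover of finite Littlestone dimension, but for the reason that they are not computably learnable in the first place. Kaloci\'nski and Steifer \cite{kalo} proved that a class has a total computable learner making \emph{finitely many} mistakes on each realizable sequence if and only if its closure lies in an RER class. Their theorem gives no control over the dimension of that RER class. Our example shows that no control is possible, even under a uniform mistake bound.

Our lower bounds rest on partial functions that cannot be extended to a simple class of total functions. This phenomenon was discovered in \cite{ahhm}, and versions for online learning were obtained in \cite{chhh,blondal} and most recently in \cite{bkt}. None of these examples can be used here, since the connection with computability requires partial functions with \emph{nested} domains (Remark~\ref{rem nested}). We give a new construction of this kind, using cosets in a vector space over $\mathbb F_2$.

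\subsection{Organization and contributions}
Section~\ref{sec prelims} fixes notation and collects the known results that we use. In Section~\ref{sec stairs} we reduce lower bounds for RER covers to a finite completion problem. Proposition~\ref{prop transfer} shows that the resulting bounds hold for all covers that can be listed without solving the halting problem.

Section~\ref{sec online} treats online learning. Theorem~\ref{thm main} is the example with three mistakes. Theorems~\ref{thm two} and~\ref{thm two sharp} settle all smaller mistake bounds. In Section~\ref{sec private} we show that the same example is privately CPAC learnable (Theorem~\ref{thm private}), so that the principle of \cite{kk} also fails for a notion of PAC learning.

Section~\ref{sec evc} returns to the effective VC-dimension. The bound $d+1$ is optimal for every $d\geq2$ (Theorem~\ref{thm vc sharp}) and can be improved to $d$ otherwise (Theorem~\ref{thm vc one}). Section~\ref{sec sum} contains a summary and an open question. The analysis of the private learner is given in Appendix~\ref{app private}.

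\begin{table}[ht]
\centering
\begin{tabular}{|c|c||c|c|c|c||c|}\hline
Assumption & Dimension of cover & $d=0$ & $d=1$ & $d=2$ & $d\geq3$ & Results\\\hline\hline
$\evc(\cH)\leq d$ & $\vc(\cG)$ & $0$ & $1$ & $3$ & $d+1$ & \ref{fact rose}, \ref{thm vc sharp}, \ref{thm vc one}\\\hline
$\emb(\cH)\leq d$ & $\ld(\cG)$ & $0$ & $1$ & $3$ & $\infty$ & \ref{thm main}, \ref{thm two}, \ref{thm two sharp}\\\hline
\end{tabular}
\medskip
\caption{The least dimension of an RER cover $\cG$ of $\cH$, in the worst case over $\cH$. Here $\emb(\cH)$ is the optimal mistake bound of a total computable online learner. The upper bound $d+1$ in the first row is from \cite{rose}.}\label{table main}
\end{table}

\section{Preliminaries}\label{sec prelims}
\noindent We mostly use the notation of \cite{kk}. Let $\N=\{0,1,\dots\}$, $\N_+=\N\setminus\{0\}$, $[n]=\{1,\dots,n\}$ and $\Y=\{0,1\}$. For a partial function $f\colon Z\dashrightarrow\Y$ we put $\supp(f)\coloneqq f^{-1}(1)$. The domain $\X$ is an infinite decidable set of finite objects, so it can be identified with $\N$ by a computable bijection. A \emph{class} is a nonempty set $\cH\seq\Y^\X$. A \emph{sample} is a finite, possibly empty, sequence in $\X\times\Y$, and $\cS_\cH$ consists of the samples whose labels agree with some $h\in\cH$. The halting problem is denoted by $K$, and $K_s$ is the set of all $e\leq s$ such that program $e$ halts on input $e$ within $s$ steps. We abbreviate ``recursively enumerable'' by r.e.

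\begin{definition}
Let $\cG$ and $\cH$ be classes.
\begin{enumerate}
\item $\cG$ is \textbf{RER} if it is the set of functions computed by some r.e.\ set of programs.
\item $\cG$ is a \textbf{cover} of $\cH$ if $\cS_\cH\seq\cS_\cG$.
\item $\cG$ is \textbf{$K$-hard} if every oracle relative to which $\cS_\cG$ is r.e.\ computes $K$.
\end{enumerate}
\end{definition}

Every class containing $\cH$ is a cover of $\cH$. If $\cG$ is RER, then $\cS_\cG$ is r.e. If $\cG$ has a total computable empirical risk minimizer (ERM), that is, an algorithm finding a member of $\cG$ with the fewest errors on any given sample, then $\cS_\cG$ is decidable. In neither case is $\cG$ $K$-hard.

\begin{definition}
A class $\cH$ \textbf{shatters} a set if it realizes all labelings of that set, and $\vc(\cH)$ is the supremum of the sizes of finite shattered sets. A \textbf{$d$-witness} for $\cH$ is a map $w\colon\X^{d+1}\to\Y^{d+1}$ assigning to each tuple a labeling that no member of $\cH$ realizes. The \textbf{effective VC-dimension} $\evc(\cH)$ is the infimum of all $d$ for which there is a computable $d$-witness.
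\end{definition}

A class is agnostically CPAC learnable exactly if its effective VC-dimension is finite \cite{sterk,rose}. The proof in \cite{rose} gives the following bound, see also \cite[Corollary~17 and Remark~28]{kk}.

\begin{fact}[\cite{rose}]\label{fact rose}
If $\evc(\cH)\leq d$, then $\cH$ has an RER cover of VC-dimension at most $d+1$. Moreover, $\cH$ is contained in a class of VC-dimension at most $d+1$ with a total computable ERM.
\end{fact}

\begin{definition}
An \textbf{online learner} is a function $\cA$ assigning a hypothesis $\cA(S)\in\Y^\X$ to every sample $S$. It makes a \textbf{mistake} in round $i$ of $((x_i,y_i))_{i\in[m]}$ if its hypothesis on the first $i-1$ examples does not map $x_i$ to $y_i$. The \textbf{effective mistake bound} $\emb(\cH)$ is the infimum of all $d$ such that some online learner, for which $(S,x)\mapsto\cA(S)(x)$ is a total computable function, makes at most $d$ mistakes on every sample in $\cS_\cH$.

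Consider a complete binary tree whose inner nodes carry points and whose two edges below each inner node carry the labels $0$ and $1$. It is shattered by $\cH$ if each path from the root to a leaf spells out a sample in $\cS_\cH$. The \textbf{Littlestone dimension} $\ld(\cH)$ is the supremum of the depths of shattered trees.
\end{definition}

We use the same notions over finite domains. If the members of a class have pairwise disjoint supports, then both its VC-dimension and its Littlestone dimension are at most $1$.

\begin{fact}[\cite{little}]\label{fact little}
A class $\cH$ has an online learner, not necessarily computable, with at most $d$ mistakes on every sample in $\cS_\cH$ if and only if $\ld(\cH)\leq d$.
\end{fact}

For a distribution $\D$ on $\X\times\Y$, let $L_\D(h)$ be the probability that $h(x)\neq y$. Two distributions $\nu,\nu'$ are \emph{$(\eps,\delta)$-close} if $\nu(E)\leq e^\eps\nu'(E)+\delta$ and $\nu'(E)\leq e^\eps\nu(E)+\delta$ for all events $E$. A randomized learner is \emph{$(\eps,\delta)$-private} if its output distributions on any two samples differing in one example are $(\eps,\delta)$-close.

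\begin{definition}
A class $\cH$ is \textbf{privately PAC learnable} if for all $a,b\in\N_+$ and all rational $\eps,\delta\in(0,1)$ there is an $(\eps,\delta)$-private learner $\cA$ on samples of some size $m$, bounded by a fixed polynomial in $a,b,1/\eps,\log(1/\delta)$, such that
\[
\Pr_{S\sim\D^m}\big[L_\D(\cA(S))\leq 1/a\big]\geq 1-1/b
\]
whenever $L_\D(h)=0$ for some $h\in\cH$. It is \textbf{privately CPAC learnable} if in addition $m$ can be computed from the parameters, and the distribution of $\cA(S)$ can be computed from the parameters and $S$ as a finite list of programs with rational probabilities.
\end{definition}

\begin{fact}[\cite{almm}]\label{fact almm}
Every privately PAC learnable class has finite Littlestone dimension.
\end{fact}

\section{Staircases and Covers}\label{sec stairs}
\noindent In this section we describe the situation in which listing a cover is harder than learning. Suppose that the points of the domain come into use gradually, and that candidates for the target are ruled out along the way. When a learner sees a late point, it may ignore all candidates that were ruled out before this point came into use. A listing cannot take back the functions it has already produced, and these have values at the late point as well. The following finite objects capture this difference.

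\begin{definition}
A \textbf{staircase} is a tuple $P=(r_0,\dots,r_M)$ of partial functions $r_k\colon Z\dashrightarrow\Y$ on a finite set $Z$ such that
\[
\varnothing\neq\dom(r_0)\seq\dom(r_1)\seq\dots\seq\dom(r_M)=Z.
\]
We call the $r_k$ \emph{rows} and the elements of $Z$ \emph{columns}. A \textbf{completion} of $P$ is a class $\cC\seq\Y^Z$ containing an extension of every row. A \textbf{$d$-strategy} for $P$ is an online learner on $Z$ that predicts $0$ until it has seen the label $1$, and that makes at most $d$ mistakes on every sample $((z_i,r(z_i)))_{i\in[m]}$, where $r$ is a row and $z_1,\dots,z_m\in\dom(r)$.
\end{definition}

We turn staircases into a class by marking points with running times, a device already used in \cite{agar,rose}.

\begin{definition}\label{def class}
Let $\cP=(P_t)_{t\in\N_+}$ be a computable sequence of staircases, where $P_t=(r^t_0,\dots,r^t_{M_t})$ has the column set $Z_t$. A \textbf{block} is a pair $\beta=(t,F)$ with $F\seq\N$ and $|F|=M_t$. The domain $\X$ consists of all triples $(\beta,z,s)$, where $\beta=(t,F)$ is a block, $z\in Z_t$ and $s\in\N$. Such a point is \textbf{active} if $s$ is the least number with
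\[
z\in\dom\big(r^t_{|F\cap K_s|}\big).
\]
Put $r_\beta\coloneqq r^t_{|F\cap K|}$. For $z\in\dom(r_\beta)$ there is exactly one active point $x_\beta(z)$ with block $\beta$ and column $z$, and for all other $z$ there is none. Let $h_\beta$ be the hypothesis with support $\{x_\beta(z)\colon z\in\supp(r_\beta)\}$ and define
\[
\cH_\cP\coloneqq\{0\}\cup\{h_\beta\colon\beta\text{ is a block}\}.
\]
\end{definition}

Whether a point is active is decidable. The members of $\cH_\cP$ have finite and pairwise disjoint supports, and they can be listed with the oracle $K$.

\begin{lemma}\label{lem learner}
If the staircases $P_t$ have $d$-strategies that are computable uniformly in $t$, then $\emb(\cH_\cP)\leq d$.
\end{lemma}
\begin{proof}
Predict $0$ at inactive points. At an active point $(\beta,z,s)$ with $\beta=(t,F)$, take the earlier examples at active points of $\beta$, replace each point by its column, and use the prediction of the strategy for $P_t$ at $z$. This learner is total and computable. It makes no mistakes at inactive points, or in blocks on which the target vanishes. If the target is $h_\beta$, then the examples at active points of $\beta$ follow the row $r_\beta$, so they cause at most $d$ mistakes.
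\end{proof}

Each block contributes only one row to $\cH_\cP$. Nevertheless, an RER cover has to realize all rows within a single block. The proof is a version of an induction from the theory of bounded queries, compare the nonspeedup theorem \cite{beigel} and Kummer's cardinality theorem \cite{kummer}.

\begin{proposition}\label{prop transfer}
Let $\cG$ be a cover of $\cH_\cP$ that is not $K$-hard. Then for every $t$ there is an injection $\iota\colon Z_t\to\X$ such that $\{g\circ\iota\colon g\in\cG\}$ is a completion of $P_t$.
\end{proposition}
\begin{proof}
Let $\cS_\cG$ be r.e.\ relative to an oracle $O$ that does not compute $K$. Fix $t$ and write $P_t=(r_0,\dots,r_M)$. For a block $\beta=(t,F)$, let $E_F$ be the set of all $k\leq|F\cap K|$ such that $\cG$ realizes the sample
\[
\big((x_\beta(z),r_k(z))\big)_{z\in\dom(r_k)}.
\]
This sample can be computed once $k$ elements of $F$ have appeared in $K$. Hence $E_F$ is r.e.\ relative to $O$, uniformly in $F$. Since $\cG$ realizes all samples of $h_\beta$, we have
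\begin{equation}\label{eq true}
|F\cap K|\in E_F.
\end{equation}
If $E_F=\{0,\dots,M\}$ for some $F$, then $\iota=x_\beta$ is as required. Assume that there is no such $F$.

Call a set $D\seq\N\setminus K$ of size $m\leq M$ \emph{deficient} if
\[
\{0,\dots,M-m\}\not\seq E_{D\cup F'}\quad\text{for all $F'\seq K$ with $|F'|=M-m$.}
\]
The empty set is deficient by assumption, and no set of size $M$ is deficient by \eqref{eq true}. Fix a deficient set $D$ of the largest possible size $m<M$. We claim that a number $e\notin D$ lies outside $K$ if and only if there is some $F'\seq K\setminus\{e\}$ with
\begin{equation}\label{eq certificate}
|F'|=M-m-1\quad\text{and}\quad\{0,\dots,M-m-1\}\seq E_{D\cup\{e\}\cup F'}.
\end{equation}
If $e\notin K$, then $D\cup\{e\}$ is not deficient, which provides $F'$. If $e\in K$ and $F'$ satisfies \eqref{eq certificate}, then $E_{D\cup\{e\}\cup F'}$ also contains $M-m$ by \eqref{eq true}, contradicting the deficiency of $D$. This proves the claim. It follows that $\N\setminus K$ is r.e.\ relative to $O$. Thus $O$ computes $K$, a contradiction.
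\end{proof}

\begin{remark}[Nested domains]\label{rem nested}
Filling a staircase with zeros raises its VC-dimension by at most one, where the VC-dimension of a staircase is measured using defined values only. Indeed, suppose that the filled rows shatter $W$, and let $z\in W$ be a column on which the fewest rows are defined. The rows with value $1$ at $z$ are defined on all of $W$ and shatter $W\setminus\{z\}$. This is the argument behind Fact~\ref{fact rose}. The partial classes in \cite{ahhm,chhh,bkt} have bounded VC-dimension, but no completions of bounded VC-dimension, and by \cite{bkt} the same holds for the margin classes of \cite{blondal}. So these examples are not staircases. We need an obstruction that affects the Littlestone dimension alone.
\end{remark}

\section{Online Learning}\label{sec online}
\noindent We now come to our main result, which rules out an analog of Fact~\ref{fact rose} for online learning.

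\begin{theorem}\label{thm main}
There is a class $\cH$ of hypotheses with finite and pairwise disjoint supports such that $\emb(\cH)\leq3$ and every cover of $\cH$ of finite Littlestone dimension is $K$-hard. In particular, every RER cover of $\cH$ has infinite Littlestone dimension.
\end{theorem}

The proof uses the following staircases. Let $t\in\N_+$ and $n\coloneqq2^t$, and consider the vector space $V\coloneqq\mathbb F_2^{\,\Omega}$, where $\Omega\coloneqq\{(i,j)\colon0\leq i<j\leq n+1\}$. For $i,j\in[n]$, let $\Omega_i\seq\Omega$ consist of the pairs with first entry $i$, and let $\Omega^j\seq\Omega$ consist of those with second entry $j$. All these sets are nonempty. The sets $\Omega_i$ are pairwise disjoint, so are the sets $\Omega^j$, and
\begin{equation}\label{eq disjoint}
\Omega_i\cap\Omega^j=\begin{cases}\varnothing&\text{if }j\leq i,\\ \{(i,j)\}&\text{if }j>i.\end{cases}
\end{equation}
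Let $A_i$ be the subspace of vectors of even weight supported in $\Omega_i$. The vectors of odd weight supported in $\Omega_i$ form a coset $\hat A_i$ of $A_i$. Define $B_j$ and $\hat B_j$ in the same way from $\Omega^j$.

The columns of $P_t$ are the pairs $(j,C)$, where $j\in[n]$ and $C$ is a coset of $B_j$ in $V$. For each $i\in[n]$ and each coset $R$ of $A_i$ in $V$ there is a row
\begin{equation}\label{eq rows}
r_{i,R}(j,C)\coloneqq\begin{cases}
1&\text{if $j\leq i$ and }R\cap C\neq\varnothing,\\
0&\text{if $j\leq i$ and }R\cap C=\varnothing,\\
\text{undefined}&\text{if }j>i.
\end{cases}
\end{equation}
Ordering the rows by $i$, with ties broken lexicographically, gives a computable sequence of staircases.

We first show that $P_t$ is easy to learn. Fix a row $r=r_{i,R}$. Since $A_i\cap B_j=\{0\}$ for $j\leq i$, the map $(p,j)\mapsto(j,p+B_j)$ is a bijection from $R\times[i]$ onto $\supp(r)$. We regard $\supp(r)$ as a \emph{grid} with these coordinates. Its \emph{lines} are the sets $\{p\}\times[i]$ and $R\times\{j\}$. For $z,z'\in\supp(r)$ with coordinates $(p,j)$ and $(p',j')$ we define a set of columns
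\begin{equation}\label{eq span}
\spn z{z'}\coloneqq\begin{cases}
\{z\}&\text{if }p=p',\ j=j',\\
\{(k,p+B_k)\colon k\in[n]\}&\text{if }p=p',\ j\neq j',\\
\{(j,p+a+B_j)\colon a\in A_i\}&\text{if }p\neq p',\ j=j',\\
\supp(r)&\text{if }p\neq p',\ j\neq j'.
\end{cases}
\end{equation}
Its intersection with $\dom(r)$ is a point, a line or the whole grid. In particular,
\begin{equation}\label{eq safe}
\{z,z'\}\seq\spn z{z'}\cap\dom(r)\seq\supp(r).
\end{equation}

\begin{lemma}\label{lem span}
The set $\spn z{z'}$ is the same for all rows having the value $1$ at both $z$ and $z'$. Hence it can be computed from $t$, $z$ and $z'$.
\end{lemma}
\begin{proof}
Let $r_{k,Q}$ be a second such row, and let $(q,j)$ and $(q',j')$ be the coordinates of $z$ and $z'$ in its grid. Then $p+q\in B_j$ and $p'+q'\in B_{j'}$, while $p+p'\in A_i$ and $q+q'\in A_k$. As $j,j'\leq\min\{i,k\}$, we obtain from \eqref{eq disjoint} that
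\[
p+p'+q+q'\in(A_i+A_k)\cap(B_j+B_{j'})=\{0\}.
\]
So $p+p'=q+q'$, and both rows fall under the same case of \eqref{eq span}. If $p\neq p'$, then $A_i\cap A_k$ contains a nonzero vector, so $i=k$. If $j\neq j'$, then $p+q=p'+q'\in B_j\cap B_{j'}=\{0\}$, so $p=q$. The first set in \eqref{eq span} is determined by $z$, the second by $p$, the third by $z$ and $i$, and the fourth by $p$ and $i$. Thus the two rows give the same set in every case.
\end{proof}

If no row has the value $1$ at both $z$ and $z'$, we put $\spn z{z'}\coloneqq\varnothing$.

\begin{lemma}\label{lem strategy}
The staircases $P_t$ have $3$-strategies that are computable uniformly in $t$.
\end{lemma}
\begin{proof}
Predict $1$ exactly on the union of the sets $\spn z{z'}$, where $z$ and $z'$ range over the columns seen with label $1$ and may coincide. Suppose that the examples follow a row $r$. By \eqref{eq safe}, mistakes occur only on $\supp(r)$. Let $z_1,z_2,z_3$ be the columns of the first three mistakes. Then $z_1\neq z_2$ and $z_3\notin\spn{z_1}{z_2}$. So $z_1$ and $z_2$ lie on a common line of the grid, and $z_3$ lies off this line. Thus $z_3$ differs from both in the coordinate that they share, and from at least one of them in the other coordinate. Consequently $\spn{z_1}{z_3}$ or $\spn{z_2}{z_3}$ equals $\supp(r)$, and there is no fourth mistake.
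\end{proof}

The lower bound compares two configurations of cosets, namely the even ones $A_i,B_j$ and the odd ones $\hat A_i,\hat B_j$. They lead to opposite values on all defined entries. After a random translation, however, each undefined entry has the same distribution in both. The final counting step is the encoding by mistake rounds from \cite{bps}.

\begin{lemma}\label{lem lower}
For $t\geq100$, every completion $\cC$ of $P_t$ satisfies $\ld(\cC)>t/200$.
\end{lemma}
\begin{proof}
Put $d\coloneqq\ld(\cC)$ and choose an extension $c_{i,R}\in\cC$ of each row $r_{i,R}$.\smallskip

\noindent\textbf{I.~Averaging over translations:} For $v\in V$ define two matrices in $\Y^{[n]\times[n]}$ by
\[
\Phi_v(i,j)\coloneqq c_{i,v+A_i}(j,v+B_j),\qquad
\Psi_v(i,j)\coloneqq1-c_{i,v+\hat A_i}(j,v+\hat B_j).
\]
The rows of any one of these matrices form a class on $[n]$ of Littlestone dimension at most $d$, as they arise from members of $\cC$ by restricting to $n$ columns and possibly exchanging the two labels.

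If $j\leq i$, then $v+A_i$ and $v+B_j$ both contain $v$, whereas $v+\hat A_i$ and $v+\hat B_j$ are disjoint by \eqref{eq disjoint}. Hence $\Phi_v(i,j)=\Psi_v(i,j)=1$. If $j>i$, then the unit vector $e$ at the coordinate $(i,j)$ lies in both $\hat A_i$ and $\hat B_j$. Hence $\hat A_i=e+A_i$ and $\hat B_j=e+B_j$, which gives
\[
\Psi_v(i,j)=1-\Phi_{v+e}(i,j).
\]
Now pick $v\in V$ uniformly and let $\Gamma$ be $\Phi_v$ or $\Psi_v$ according to a fair coin. Since $v+e$ is also uniform, we have shown
\begin{equation}\label{eq average}
\Pr[\Gamma(i,j)=1]=\begin{cases}1&\text{if }j\leq i,\\ 1/2&\text{if }j>i.\end{cases}
\end{equation}

\noindent\textbf{II.~Binary search:} Binary search identifies $i\in[n]$ by $t$ questions of the form ``is $j\leq i$?''. Let $j_s(i)\in[n]$ be the $s$-th question and let $y_s(i)\in\Y$ be its answer, with $1$ for yes. Each question is determined by the earlier answers, and $i\mapsto(y_s(i))_{s\in[t]}$ is a bijection from $[n]$ onto $\Y^t$. Define
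\[
D(i)\coloneqq\{s\in[t]\colon\Gamma(i,j_s(i))\neq y_s(i)\}.
\]
For uniform $i$, the expected number of answers $0$ is $t/2$. By \eqref{eq average}, the expectation of $|D(i)|$ over $i$ and $\Gamma$ is therefore $t/4$. Fix an outcome of $\Gamma$ for which the average of $|D(i)|$ over $i$ is at most $t/4$. By Markov's inequality, at least $n/4$ indices $i$ satisfy $|D(i)|\leq t/3$.\smallskip

\noindent\textbf{III.~Counting:} By Fact~\ref{fact little}, the rows of $\Gamma$ have an online learner with at most $d$ mistakes. Let $E(i)\seq[t]$ be the set of rounds in which it errs on the sample $((j_s(i),\Gamma(i,j_s(i))))_{s\in[t]}$. The pair $(D(i),E(i))$ determines $i$. Indeed, once the first $s-1$ labels and answers are known, so are $j_s(i)$ and the next prediction. Then $E(i)$ reveals $\Gamma(i,j_s(i))$, and $D(i)$ reveals $y_s(i)$. Consequently
\[
2^{t-2}\leq\sum_{k\leq t/3}\binom tk\cdot\sum_{k\leq d}\binom tk.
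\]
Recall that $\sum_{k\leq\alpha t}\binom tk\leq2^{H(\alpha)t}$ for $\alpha\leq1/2$, where $H$ is the binary entropy. We have $H(1/3)<0.92$ and $H(1/200)<0.05$. So $d\leq t/200$ would imply $t-2\leq0.97\,t$, which is false for $t\geq100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
Let $\cH\coloneqq\cH_\cP$ for the staircases defined by \eqref{eq rows}. Lemmas~\ref{lem learner} and~\ref{lem strategy} give $\emb(\cH)\leq3$. Let $\cG$ be a cover that is not $K$-hard. By Proposition~\ref{prop transfer}, for every $t$ some restriction of $\cG$ is a completion of $P_t$. Lemma~\ref{lem lower} yields $\ld(\cG)>t/200$ for all $t\geq100$, so $\ld(\cG)=\infty$.
\end{proof}

\begin{remark}[Oracles and running time]
The conclusion about oracles is best possible, since $\cH$ itself has Littlestone dimension $1$ and can be listed using $K$. The theorem also shows that no cover of $\cH$ of finite Littlestone dimension has a total computable ERM. So there is no cover for which the ERM-based algorithm of \cite{assos} is both computable and guaranteed to succeed. In contrast, our learner runs in polynomial time if points $((t,F),z,s)$ are encoded with $s$ in unary and $F$ as a list. Indeed, $A_n=\{0\}$ implies $|F|\geq|V|-1$, and the whole table of $P_t$ can be written down in time polynomial in $|V|$.
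\end{remark}

Next we show that three mistakes are needed for such an example. In particular, the above class has effective mistake bound exactly $3$.

\begin{theorem}\label{thm two}
If $\emb(\cH)\leq2$, then $\cH$ is contained in an RER class of Littlestone dimension at most $3$. If $\emb(\cH)\leq1$, then $\cH$ is contained in an RER class of Littlestone dimension at most $\emb(\cH)$.
\end{theorem}
\begin{proof}
Let $\X=\N$ and let $\cA$ be a total computable learner attaining $\emb(\cH)$. Adding a fixed computable function modulo $2$ to all hypotheses preserves mistake bounds, the Littlestone dimension and the RER property. So we may assume that $\cA$ outputs $0$ on the empty sample. If $\emb(\cH)=0$, then $\cH=\{0\}$ and we are done. Put
\[
f_x\coloneqq\cA\big((x,1)\big),\qquad f_{x,y}\coloneqq\cA\big((x,1),(y,1-f_x(y))\big).
\]
We treat two mistakes in steps I--III and one mistake in step IV.\smallskip

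\noindent\textbf{I.~A tree of candidates:} If $h\in\cH$ satisfies $h(x)=1$ and $h(y)\neq f_x(y)$, then these two examples cause two mistakes, and therefore $h=f_{x,y}$. In particular, every $h\in\cH$ occurs in the list $\mathcal F$ formed by $0$, the $f_x$ and the $f_{x,y}$. Let $T$ be the set of finite binary strings $\sigma$ such that for all $x,y<|\sigma|$
\[
\sigma(x)=1\text{ and }\sigma(y)\neq f_x(y)\quad\Longrightarrow\quad\sigma\text{ is a prefix of }f_{x,y}.
\]
This is a decidable tree containing all prefixes of members of $\cH$. By a \emph{branch} we mean a leaf or an infinite path of $T$. No branch is a proper prefix of another. Hence, for all $x$ and $y$,
\begin{equation}\label{eq unique}
\text{at most one branch has value $1$ at $x$ and value $1-f_x(y)$ at $y$.}
\end{equation}
For $f\in\mathcal F$ construct a branch $\rho_f$ bit by bit. At position $y$, append $f(y)$ if the result lies in $T$. Otherwise append the other bit if that is possible, and stop if it is not. Note that $\rho_h=h$ for $h\in\cH$.\smallskip

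\noindent\textbf{II.~Extending the branches:} For $x\neq y$ write $x\approx y$ if $f_x(y)=f_y(x)=1$. Recursively, call $y$ a \emph{leader} if there is no leader $x<y$ with $x\approx y$. Put $\ell(y)\coloneqq y$ for leaders, and otherwise let $\ell(y)$ be the least leader $x<y$ with $x\approx y$. The function $\ell$ is computable. For a branch $\rho$, let $\rho^0$ be its extension by zeros and define
\[
g_\rho(y)\coloneqq\begin{cases}\rho(y)&\text{if }y\in\dom(\rho),\\ \rho^0(\ell(y))&\text{otherwise.}\end{cases}
\]
The value $g_{\rho_f}(y)$ can be computed from the first $y+1$ steps of the construction of $\rho_f$. So $\cG\coloneqq\{g_{\rho_f}\colon f\in\mathcal F\}$ is an RER class containing $\cH$. We record two properties.
\begin{enumerate}
\item[(a)] For $y\in\N$ and $b\in\Y$, at most one branch satisfies $g_\rho(y)=b\neq g_\rho(\ell(y))$.
\item[(b)] For distinct leaders $x,x'$, at most one branch satisfies $g_\rho(x)=g_\rho(x')=1$.
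\end{enumerate}
Both use that $g_\rho$ and $\rho^0$ agree on leaders. A branch as in (a) must be defined at $y$, hence also at $\ell(y)<y$, and we have $\ell(y)\approx y$. Apply \eqref{eq unique} to the pair $(\ell(y),y)$ if $b=0$, and to $(y,\ell(y))$ if $b=1$. A branch as in (b) is defined at $x$ and $x'$. Since $x\not\approx x'$, we have $f_x(x')=0$ or $f_{x'}(x)=0$, and \eqref{eq unique} applies again.\smallskip

\noindent\textbf{III.~The dimension of $\cG$:} We claim that for all $y,z\in\N$ there is some $b\in\Y$ such that at most three $g\in\cG$ satisfy $g(y)=1$ and $g(z)=b$. If $\ell(y)=\ell(z)$, take $b=0$. Such a function differs at $y$ or at $z$ from its value at the common leader, so there are at most two by (a). If $\ell(y)\neq\ell(z)$, take $b=1$. By (a), at most two such functions vanish at one of the two leaders, and by (b) there is at most one other. This proves the claim. A shattered tree of depth $4$ with $y$ at the root and $z$ at its $1$-child would require four such functions for each $b$. Hence $\ld(\cG)\leq3$.\smallskip

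\noindent\textbf{IV.~One mistake:} In this case $h\in\cH$ and $h(x)=1$ imply $h=f_x$. Let $T$ instead consist of the strings $\sigma$ that are a prefix of $f_x$ whenever $\sigma(x)=1$, and define $\rho_f$ as before. At most one branch has the value $1$ at any given point. So the functions $\rho_f^0$ with $f\in\mathcal F$ form an RER class with pairwise disjoint supports, and this class contains $\cH$.
\end{proof}

The bounds for $\emb(\cH)\leq1$ are trivially optimal, as the class of the two constant functions shows for one mistake. A small staircase shows that the remaining bound is optimal too.

\begin{theorem}\label{thm two sharp}
There is a class $\cH$ with $\emb(\cH)\leq2$ such that every cover of $\cH$ of Littlestone dimension at most $2$ is $K$-hard.
\end{theorem}
\begin{proof}
Let $P$ have the nine rows $c,a_1,a_2,a_3,b_1,b_2,b_3,e_1,e_2$, with the following values on three columns $y,y',x$. The symbol $*$ marks the only undefined entry.
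\[
\begin{array}{c|ccccccccc}
 &c&a_1&a_2&a_3&b_1&b_2&b_3&e_1&e_2\\\hline
y &1&1&1&1&0&0&0&0&0\\
y'&1&0&0&0&1&1&1&0&0\\
x &*&0&0&1&1&1&0&0&0
\end{array}
\]
In addition, each row has a column of its own on which it is $1$ and all other rows are $0$. By inspection, for any columns $z,z'$ there is a value that is taken at $z'$ by at most one of the rows with value $1$ at $z$. After seeing the first label $1$ at $z$, a learner can predict the opposite of this value at each $z'$, and a second mistake then identifies the row. So $P$ has a $2$-strategy. For the constant sequence $\cP=(P,P,\dots)$, Lemma~\ref{lem learner} gives $\emb(\cH_\cP)\leq2$.

By Proposition~\ref{prop transfer}, it remains to find a shattered tree of depth $3$ in every completion. If $c$ is extended by $c(x)=1$, put $y$ at the root, $x$ at its $1$-child and $y'$ at its $0$-child. This splits the rows into
\[
\{a_3,c\},\quad\{a_1,a_2\},\quad\{b_1,b_2,b_3\},\quad\{e_1,e_2\}.
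\]
If $c(x)=0$, exchange $y$ and $y'$ to obtain $\{b_1,b_2\}$, $\{b_3,c\}$, $\{a_1,a_2,a_3\}$ and $\{e_1,e_2\}$. In both cases every part contains two distinct functions and can be split once more.
\end{proof}

\section{Private Learning}\label{sec private}
\noindent The class from Theorem~\ref{thm main} is agnostically CPAC learnable, because contradicting four consecutive predictions of its learner gives a computable $3$-witness. By Fact~\ref{fact rose}, it thus has a PAC learnable RER cover. In this section we show that privacy is lost in passing to any such cover. The key is again that two positive examples determine a point, a line or the whole grid.

\begin{lemma}\label{lem private}
The class $\cH$ from the proof of Theorem~\ref{thm main} is privately CPAC learnable with sample size $O\big(a^2(\log(2ab)+\eps^{-1}\log(2/\delta))\big)$.
\end{lemma}

The learner splits its sample into pairs, lets each pair of positive examples vote for its set $\spn z{z'}$, privately selects the sets with many votes and outputs their union. The full proof is in Appendix~\ref{app private}.

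\begin{theorem}\label{thm private}
There is a privately CPAC learnable class all of whose privately PAC learnable covers are $K$-hard. In particular, none of its RER covers is privately PAC learnable, even with an uncomputable learner.
\end{theorem}
\begin{proof}
Take the class from Lemma~\ref{lem private}. A privately PAC learnable cover has finite Littlestone dimension by Fact~\ref{fact almm}, so it is $K$-hard by Theorem~\ref{thm main}.
\end{proof}

\section{The Effective VC-Dimension}\label{sec evc}
\noindent By \cite[Theorem~29]{kk}, a total computable ERM forces the VC-dimension and the effective VC-dimension to coincide. One might therefore expect $\evc(\cH)$ to be the least VC-dimension of an extension of $\cH$ with a total computable ERM. Fact~\ref{fact rose} shows that this is true up to an additive $1$. We prove that this term cannot be removed.

\begin{theorem}\label{thm vc sharp}
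For every $d\geq2$ there is a class $\cH$ with $\vc(\cH)=1$ and $\evc(\cH)=d$ such that every cover of $\cH$ of VC-dimension at most $d$ is $K$-hard. In particular, both bounds in Fact~\ref{fact rose} are optimal.
\end{theorem}
\begin{proof}
Let $P$ have the $d+2$ columns $u,u',y_2,\dots,y_d,x$, in this order. Its first row is $c=(1,\dots,1,*)$, which is undefined at $x$. The other rows are
\[
(0,1,1,\dots,1,1),\qquad(1,0,1,\dots,1,0),\qquad(w_1,w_1,w_2,\dots,w_d,b),
\]
where $w$ ranges over $\Y^d\setminus\{(1,\dots,1)\}$ and $b$ over $\Y$. A set $W$ of $d+1$ columns omits exactly one column. The rows defined on all of $W$ behave as follows.
\begin{enumerate}
\item If $u'$ is omitted, they realize exactly the labelings other than $(1,\dots,1,1)$.
\item If $u$ is omitted, they realize exactly the labelings other than $(1,\dots,1,0)$.
\item If $x$ is omitted, none of them has the values $(1,0,0)$ on $(u,u',y_2)$.
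\item If some $y_k$ is omitted, none of them has the values $(1,0,1)$ on $(u,u',x)$.
\end{enumerate}
Any extension of $c$ supplies the missing labeling in (1) or in (2). So every completion of $P$ has VC-dimension at least $d+1$. Let $\cH\coloneqq\cH_\cP$ for $\cP=(P,P,\dots)$. This class has VC-dimension $1$, and Proposition~\ref{prop transfer} gives the statement about its covers.

We describe a computable $d$-witness. If two of the given points coincide, assign different labels to these two entries. Otherwise, if some point is inactive or two points lie in different blocks, output $(1,\dots,1)$. In the remaining case the points are $x_\beta(z)$ for $z\in W$, where $\beta$ is a block and $W\seq\dom(r_\beta)$ has size $d+1$. By (1)--(4) there is a nonzero labeling of $W$ that no row defined on $W$ realizes, and we output it. It is not realized by $h_\beta$, and all other members of $\cH$ vanish on $\beta$. Hence $\evc(\cH)\leq d$. Equality holds because otherwise Fact~\ref{fact rose} would give an RER cover of VC-dimension at most $d$.
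\end{proof}

The restriction to $d\geq2$ is necessary.

\begin{theorem}\label{thm vc one}
If $\evc(\cH)\leq1$, then $\cH$ has an RER cover of VC-dimension at most $\evc(\cH)$.
\end{theorem}
\begin{proof}
If $\evc(\cH)=0$, then $\cH$ consists of one computable function. So let $\X=\N$ and let $w$ be a computable $1$-witness. Let $T_m$ be the set of strings $\sigma$ of length $m$ with $(\sigma(x),\sigma(y))\neq w(x,y)$ for all $x<y<m$. We compute sets $C_m$ with $T_m\seq C_m\seq\Y^m$ and $\vc(C_m)\leq1$, such that deleting the last bit maps $C_{m+1}$ onto $C_m$. Their union is then a decidable tree without leaves that contains all prefixes of members of $\cH$. The leftmost paths through its nodes form the required cover.

Let $C_0$ consist of the empty string. Given $C_m$, start with $D\coloneqq T_{m+1}$. This set has VC-dimension at most $1$, and its strings extend members of $C_m$. As long as some $c\in C_m$ has no extension in $D$, add $c0$ or $c1$ to $D$ in such a way that $\vc(D)\leq1$ is preserved. The final set is $C_{m+1}$.

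Suppose that neither choice works at some step. After exchanging labels in some of the first $m$ positions, we may assume that $c$ is the zero string. Since $\vc(C_m)\leq1$, a newly shattered pair contains the last position $m$. Say that $D\cup\{c0\}$ shatters $\{u,m\}$ and $D\cup\{c1\}$ shatters $\{v,m\}$. Then $D$ realizes exactly the labelings other than $(0,0)$ on $(u,m)$, and exactly those other than $(0,1)$ on $(v,m)$. In particular $u\neq v$. The members of $D$ with value $1$ at $m$ all have value $1$ at $v$, and they take both values at $u$. Some member of $D$ has value $0$ at both $v$ and $m$, and it has value $1$ at $u$. Together with $c$, this shows that $C_m$ shatters $\{u,v\}$, a contradiction.
\end{proof}

\section{Summary and Open Questions}\label{sec sum}
\noindent We have determined the worst-case cost of replacing a class by an RER cover, starting from either a computable witness or a total computable online learner. For the VC-dimension the cost is one additional dimension as soon as $d\geq2$. For the Littlestone dimension it is one additional dimension at two mistakes and infinite from three mistakes on. The RER assumption, which is harmless for the notions of CPAC learning characterized in \cite{kk}, therefore excludes computably learnable classes when bounded mistakes or privacy are required. Our upper bounds concern total witnesses and learners. We have not addressed \cite[Question~31]{kk}, which is about partial PAC learners.

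The staircase $P_t$ has $N=2^{O(4^t)}$ columns, so Lemma~\ref{lem lower} gives a lower bound of order $\log\log N$. On the other hand, a row of a staircase with a $d$-strategy is determined by its domain and by the at most $d$ mistakes made when this domain is presented in a fixed order. For fixed $d$ there are thus only polynomially many distinct rows, and some completion has Littlestone dimension $O(\log N)$. We do not know whether this upper bound is attained.

\begin{question}
Are there staircases with $N$ columns and a $3$-strategy, for arbitrarily large $N$, all of whose completions have Littlestone dimension $\Omega(\log N)$?
\end{question}

\appendix

\section{Proof of Lemma \ref{lem private}}\label{app private}
\noindent The selection step below is the standard private release of frequent items \cite{korolova,desf}, which was applied to Littlestone classes in \cite{blm}. We use rational probabilities so that the output distribution can be computed exactly.

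\begin{lemman}
The class $\cH$ from the proof of Theorem~\ref{thm main} is privately CPAC learnable with sample size $O\big(a^2(\log(2ab)+\eps^{-1}\log(2/\delta))\big)$.
\end{lemman}

\begin{proof}
\textbf{I.~The learner:} Put $\lambda\coloneqq1+\eps/2$ and let $L$ be the least positive integer with $\lambda^{1-L}\leq\delta$. Define
\[
\pi(c)\coloneqq\begin{cases}
0&\text{if }c=0,\\
\lambda^{c-L}/2&\text{if }1\leq c\leq L,\\
1-\pi(2L-c)&\text{if }L<c\leq2L,\\
1&\text{if }c>2L.
\end{cases}
\]
Let $\eta\coloneqq1/(16a^2)$ and $N\coloneqq\big(4L+8\lceil\log_2(b/\eta)\rceil\big)/\eta$. The sample size is $m\coloneqq2N$, which satisfies the stated bound.

A \emph{name} is a pair $u=(\beta,W)$, where $\beta=(t,F)$ is a block and $W\seq Z_t$. It stands for the set $X_u$ of active points of $\beta$ with column in $W$. Membership in $X_u$ is decidable uniformly in $u$. Split the sample into $N$ consecutive pairs. If both examples of a pair have label $1$, and their points are active points of the same block $\beta$ with columns $z$ and $z'$, then the pair votes for $(\beta,\spn z{z'})$. Otherwise it does not vote. Select each name independently with probability $\pi(c)$, where $c$ is its number of votes, and output the indicator function of the union of the sets $X_u$ over the selected names $u$. As $\pi(0)=0$, the output distribution has finite support, and it is computable by Lemma~\ref{lem span}.\smallskip

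\noindent\textbf{II.~Privacy:} We check that the Bernoulli distributions with means $\pi(c)$ and $\pi(c+1)$ are $(\eps/2,\delta/2)$-close for every $c$. For $c=0$ the means differ by $\lambda^{1-L}/2\leq\delta/2$. For $1\leq c<L$ put $p\coloneqq\pi(c+1)$, so that $\pi(c)=p/\lambda$. From $p\leq1/2\leq\lambda/(\lambda+1)$ we get $1-p/\lambda\leq\lambda(1-p)$. Hence the probabilities of both outcomes differ by a factor of at most $\lambda\leq e^{\eps/2}$. The cases $L\leq c<2L$ follow by symmetry, and for $c\geq2L$ the two distributions are equal.

Replacing one example changes the number of votes of at most two names, each by one. By basic composition \cite[Theorem~3.16]{dr}, the two distributions of the set of selected names are $(\eps,\delta)$-close. The output depends only on this set, so the learner is $(\eps,\delta)$-private.\smallskip

\noindent\textbf{III.~Accuracy:} Let $L_\D(h)=0$ for some $h\in\cH$, and let $\mu$ be the marginal of $\D$ on $\X$. If $h=0$, then almost surely there are no votes and the output is $0$. So let $h=h_\beta$. Almost surely all votes go to names in
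\[
\mathcal U\coloneqq\{(\beta,\spn z{z'})\colon z,z'\in\supp(r_\beta)\}.
\]
The active points of $\beta$ correspond exactly to the columns in $\dom(r_\beta)$. Thus \eqref{eq safe} gives $X_u\seq\supp(h)$ for all $u\in\mathcal U$, and the output can only err on $\supp(h)$. Moreover, each point of $\supp(h)$ lies in $X_u$ for at most four names $u\in\mathcal U$, at most one for each case of \eqref{eq span}.

Call $u\in\mathcal U$ \emph{heavy} if a random pair votes for it with probability at least $\eta$, and \emph{light} otherwise. Let $U$ be the set of points of $\supp(h)$ that lie in no $X_u$ with $u$ heavy. A pair with both points in $U$ votes for a name $u$ such that $X_u$ contains both points, so this name is light. Therefore
\[
\mu(U)^2\leq\sum_{u\text{ light}}\min\big\{\eta,\ \mu(U\cap X_u)^2\big\}
\leq\sqrt\eta\sum_{u\in\mathcal U}\mu(U\cap X_u)\leq4\sqrt\eta\,\mu(U),
\]
and hence $\mu(U)\leq4\sqrt\eta=1/a$.

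There are at most $1/\eta$ heavy names. By the Chernoff bound, a given heavy name receives fewer than $N\eta/2$ votes with probability at most $e^{-N\eta/8}\leq\eta/b$. Since $N\eta/2\geq2L$, all heavy names are selected with probability at least $1-1/b$. In that event the output differs from $h$ only on $U$, so its loss is at most $1/a$.
\end{proof}

\end{document}
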